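# A One-Line Error Estimate for Polynomial Optimization on Polynomial Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vianello proved that a polynomial mesh with constant $c$, taken at degree $mn$, gives the extrema of every real polynomial of degree at most $n$ with error at most $c^{1/m}\log(c)/m$, relative to the range. We prove the stronger bound $\log(c)/m$ by a normalization and a single line of inequalities. Replacing the $m$-th power in that line by a Chebyshev polynomial gives the bound $\tanh^2(\operatorname{arccosh}(c)/(2m))$, which is $\mathcal O(1/m^2)$ for fixed $c$. This is the best possible bound depending only on $c$ and $m$.

**Keywords:** polynomial meshes; norming sets; polynomial optimization; Chebyshev polynomials.

**2020 AMS subject classification:** 41A17, 65K05, 90C26

## 1 Introduction

This note gives a shorter proof of the main result of [1], which bounds the error made by optimizing a polynomial on a mesh instead of on the whole domain. We first fix the terminology.

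Let $K\subset\mathbb R^d$ be nonempty and compact, and let $\mathbb P_n^d$ be the space of real polynomials in $d$ variables of total degree at most $n$. Write $\|p\|_X=\max_X|p|$. Nonempty finite sets $\mathcal A_n\subseteq K$, $n\ge1$, form a *polynomial mesh* with constant $c>1$ if

$$
\|p\|_K\le c\,\|p\|_{\mathcal A_n}\qquad\text{for all } n\ge 1,\ p\in\mathbb P_n^d, \tag{1}
$$

and $\operatorname{card}(\mathcal A_n)=\mathcal O(N_n^s)$ for some $s\geq 1$, where $N_n=\dim(\mathbb P_n^d|_K)$. The mesh is *optimal* if one can take $s=1$. Polynomial meshes go back to Calvi and Levenberg [2], and optimal ones exist, for instance, on all convex bodies [3]. The error bounds below use only Eq. (1).

Proposition 1 of [1] states that, for $m\ge2$, the extrema of $p\in\mathbb P_n^d$ on $\mathcal A_{mn}$ differ from those on $K$ by at most $E_m(\max_Kp-\min_Kp)$, where

$$
E_m=\frac{c^{1/m}\log(c)}{m}\sim\frac{\log(c)}{m},\qquad m\to\infty. \tag{2}
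$$

Its proof, the simplest earlier one that we know, has three stages:

1. Taking powers and then roots shows that $\{\mathcal A_{mn}\}$ is a mesh with constant $c^{1/m}$.
2. The error is written as a difference of two norms of a translate of $p$. This is bounded first in terms of the discrete norm and then in terms of the continuous norm.
3. The resulting factor $c^{1/m}-1$ is estimated by the mean value theorem.

The same route is followed for Lebesgue constants in [4, Section 2.4].

We keep two ideas from [1], the translation and the $m$-th power; the latter is classical in the study of norming sets, cf. [5]. The simplification is to treat the relative error as the unknown in Eq. (1) itself. No auxiliary mesh, difference of norms or estimate of $c^{1/m}-1$ is then needed, and the factor $c^{1/m}$ in Eq. (2) disappears.

In this form the argument also accepts a Chebyshev polynomial in place of the power. That device is used by Barvinok [6, proof of Theorem 1.4], who applies a norming inequality to a shifted Chebyshev polynomial of a linear functional in order to approximate convex bodies by polytopes. A related composition is used in [7, Section 3.1] to compare Dubiner distances. Here it gives the rate $\mathcal O(1/m^2)$ on every polynomial mesh. This rate was known for particular meshes on boxes [8], on the sphere and torus [9], and on convex bodies [10].

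## 2 Optimization on Arbitrary Polynomial Meshes

For $p\in\mathbb P_n^d$ and an integer $m\ge1$, put

$$
\overline p=\max_K p,\qquad \underline p=\min_K p,\qquad
\overline p_m=\max_{\mathcal A_{mn}}p,\qquad \underline p_m=\min_{\mathcal A_{mn}}p .
$$

**Proposition 1.** *Let $\{\mathcal A_n\}$ be a polynomial mesh with constant $c$ on a compact set $K\subset\mathbb R^d$. For all integers $m,n\ge1$ and all $p\in\mathbb P_n^d$,*

$$
\max\{\overline p-\overline p_m,\ \underline p_m-\underline p\}\le\frac{\log(c)}{m}\,(\overline p-\underline p). \tag{3}
$$

**Proof.** It suffices to treat the maximum, since $p$ can be replaced by $-p$. The claim is trivial if $p$ is constant on $K$. Otherwise, translate and scale its values so that $\underline p=0$ and $\overline p=1$, and write $\overline p_m=1-\delta$, with $0\le\delta\le1$. By Eq. (1) at degree $mn$,

$$
1=\|p^m\|_K\le c\,\|p^m\|_{\mathcal A_{mn}}=c\,(1-\delta)^m\le c\,e^{-m\delta},
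$$

that is, $\delta\le\log(c)/m$. $\square$

Since $\log(c)/m<E_m$, this proves the result of [1] in full. The rest of the section is not needed for that purpose; it determines the best constant.

The experiments in [1] show errors far smaller than $E_m$, and sharper bounds are asked for there. Let $T_m$ be the Chebyshev polynomial of degree $m$, so that $T_m(\cos\theta)=\cos(m\theta)$ and $T_m(\cosh\theta)=\cosh(m\theta)$. Set $\gamma=\operatorname{arccosh}(c)$.

**Proposition 2.** *Under the assumptions of Proposition 1,*

$$
\max\{\overline p-\overline p_m,\ \underline p_m-\underline p\}\le F_m\,(\overline p-\underline p),
\qquad F_m=\tanh^2\Big(\frac{\gamma}{2m}\Big). \tag{4}
$$

**Proof.** Again we treat the maximum. If $\overline p_m=\underline p$, then $p-\underline p$ vanishes on $\mathcal A_{mn}$, hence on $K$ by Eq. (1), and the error is zero. Otherwise, normalize so that $\underline p=-1$ and $\overline p_m=1$, and write $\overline p=\cosh(2t)$ with $t\ge0$. Since $|p|\le1$ on $\mathcal A_{mn}$,

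$$
\cosh(2mt)=T_m(\overline p)\le\|T_m\circ p\|_K\le c\,\|T_m\circ p\|_{\mathcal A_{mn}}\le c .
$$

Thus $t\le\gamma/(2m)$, and the relative error is

$$
\frac{\cosh(2t)-1}{\cosh(2t)+1}=\tanh^2t\le F_m.\qquad\square
$$

To show that $F_m$ cannot be lowered, we use the inequality of Ehlich and Zeller [11] (see also [4, Lemma 1]). For integers $k\ge1$ and $L\ge2$, and every $q\in\mathbb P_k^1$,

$$
\|q\|_{[-1,1]}\le\frac{\|q\|_{X_{Lk}}}{\cos(\pi/(2L))},
\qquad X_r=\{\cos(j\pi/r):0\le j\le r\}. \tag{5}
$$

**Proposition 3.** *For every $c>1$ there is an optimal polynomial mesh of $[0,1]$, with constant $c$, such that for all $m,n\ge1$ some nonconstant $p\in\mathbb P_n^1$ gives equality in Eq. (4).*

**Proof.** Choose an integer $L\ge2$ with $\cos(\pi/(2L))\ge1/c$, and put $\xi_k=\cosh(\gamma/k)$. Let $q\in\mathbb P_k^1$ satisfy $|q|\le1$ on $X_{Lk}$. We claim that $|q|\le c$ on $[-1,\xi_k]$.

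On $[-1,1]$ this is Eq. (5). For $1<y\le\xi_k$ we use the classical interpolation argument for the growth of Chebyshev polynomials. Let $\ell_0,\dots,\ell_k$ be the Lagrange basis at the nodes $\cos(j\pi/k)\in X_{Lk}$. The sign of $\ell_j(y)$ is $(-1)^j$, which is the value of $T_k$ at the $j$-th node. Hence

$$
|q(y)|\le\sum_{j=0}^k|\ell_j(y)|=T_k(y)\le T_k(\xi_k)=c,
$$

as claimed.

The map $\varphi_k(x)=(1+\xi_k)x-1$ sends $[0,1]$ onto $[-1,\xi_k]$. By the claim, the sets $\mathcal A_k=\varphi_k^{-1}(X_{Lk})$ form a mesh of $[0,1]$ with constant $c$. It is optimal because $\operatorname{card}(\mathcal A_k)=Lk+1$.

Finally, $p=T_n\circ\varphi_{mn}$ has $\underline p=-1$, $\overline p_m=1$ and $\overline p=T_n(\xi_{mn})=\cosh(\gamma/m)$. Its relative error is therefore exactly $F_m$. $\square$

We turn to the cost of the method. Since $F_m\le\gamma^2/(4m^2)$, a relative error of at most $\varepsilon\in(0,1]$ is guaranteed by $m=\lceil\gamma/(2\sqrt\varepsilon)\rceil$. For a fixed optimal mesh on a set with $N_k=\mathcal O(k^\beta)$, the number of evaluations is then

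$$
\operatorname{card}(\mathcal A_{mn})=\mathcal O\big((n/\sqrt\varepsilon)^\beta\big),
$$

compared with $\mathcal O((n/\varepsilon)^\beta)$ in [1]. One can always take $\beta=d$, and $\beta=2$ for subsets of a spherical or toroidal surface in $\mathbb R^3$.

Table 1 evaluates the three bounds for some of the mesh constants listed in [1].

**Table 1** Bounds on the relative error for $m=10$ (rounded).

| $c$ | Example of domain | $E_m$ | $\log(c)/m$ | $F_m$ |
|---|---|---|---|---|
| $\sqrt2$ | circle | 3.59% | 3.47% | 0.19% |
| $2$ | sphere, torus | 7.43% | 6.93% | 0.43% |
| $2\sqrt2$ | surface cap | 11.54% | 10.40% | 0.72% |
| $4$ | planar lune | 15.92% | 13.86% | 1.06% |
| $8$ | solid lune | 25.60% | 20.79% | 1.89% |

The third row corresponds to the example of [1], a quartic polynomial sampled on a $161\times161$ grid of a cap. On the same grid, the guaranteed error is about sixteen times smaller.

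## 3 Conclusion

The estimate of [1] follows, with a better constant, from one application of the norming inequality together with $1-\delta\le e^{-\delta}$. Using $T_m$ in place of the power gives the exact worst-case error over all polynomial meshes with a given constant. Particular meshes may do better than $F_m$, but by Proposition 3 any proof of this must use more than their norming constant.

## References

[1] Vianello, M., *An Elementary Approach to Polynomial Optimization on Polynomial Meshes*, J. Math. Fund. Sci., 50(1), 2018. DOI: 10.5614/j.math.fund.sci.2018.50.1.7.

[2] Calvi, J.-P. & Levenberg, N., *Uniform Approximation by Discrete Least Squares Polynomials*, J. Approx. Theory, 152, pp. 82–100, 2008.

[3] Dai, F. & Prymak, A., *Optimal Polynomial Meshes Exist on Any Multivariate Convex Domain*, Found. Comput. Math., 24, pp. 989–1018, 2024.

[4] Białas-Cież, L., Kenne, D.J., Sommariva, A. & Vianello, M., *Evaluating Lebesgue Constants by Chebyshev Polynomial Meshes on Cube, Simplex and Ball*, arXiv:2311.18656, 2023.

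[5] Bos, L., *Fekete Points as Norming Sets*, Dolomites Res. Notes Approx., 11(4), pp. 26–34, 2018.

[6] Barvinok, A., *Thrifty Approximations of Convex Bodies by Polytopes*, Int. Math. Res. Not., 2014; arXiv:1206.3993.

[7] Pinasco, D. & Venuti, M.V., *Optimal Polynomial Meshes Beyond Geometric Boundary Regularity via Green Sublevels*, arXiv:2608.27618, 2026.

[8] Piazzon, F. & Vianello, M., *A Note on Total Degree Polynomial Optimization by Chebyshev Grids*, Optim. Lett., 12, pp. 63–71, 2018.

[9] Vianello, M., *Global Polynomial Optimization by Norming Sets on Sphere and Torus*, Dolomites Res. Notes Approx., 11, pp. 10–14, 2018.

[10] Piazzon, F. & Vianello, M., *Markov Inequalities, Dubiner Distance, Norming Meshes and Polynomial Optimization on Convex Bodies*, Optim. Lett., 13, pp. 1325–1343, 2019.

[11] Ehlich, H. & Zeller, K., *Schwankung von Polynomen zwischen Gitterpunkten*, Math. Z., 86, pp. 41–44, 1964.
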